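# Sparsity of Model Averaging Weights for Nested Nonlinear Regression Models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Feng, Liu, Yao, and Zhao (2021) proposed the nonlinear information criterion (NIC) and conjectured that its weights are sparse, like those of Mallows model averaging. We determine how far this is true for nested candidates that differ only in $K$ redundant parameters. We assume a homoscedasticity condition and a well-conditioned Hessian, and let the sample size tend to infinity for each $K$. The answer depends on the sign of a residual curvature $\kappa$. The worst-case expected number of positive weights is bounded in $K$ when $\kappa<0$, has order $\log K$ when $\kappa=0$, and has order $\log K+(\kappa^2K)^{1/3}$ when $\kappa>0$. Cube-root growth occurs even for Cobb–Douglas candidates. It cannot be avoided by changing the criterion: in an explicit example with fixed $\kappa>0$, with high probability, any weights whose prediction regret has the same order as that of the NIC must use at least a constant multiple of $K^{1/3}$ models.

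**KEYWORDS:** Curvature; Isotonic regression; Lower bound; Model averaging; Nonlinear regression model; Sparsity

## 1. Introduction

Model averaging replaces the choice of one model with the choice of a weight vector. In practice, it matters how many weights are positive, because each retained model must be reported, interpreted, and evaluated at new data. For linear regression, Feng, Liu, and Okui (2020) represented the Mallows model averaging (MMA) estimator of Hansen (2007) as a constrained lasso, which explains why some of its weights are exactly zero.

Feng, Liu, Yao, and Zhao (2021, henceforth FLYZ) extended MMA to nonlinear regression through the nonlinear information criterion (NIC). They closed with the conjecture that the NIC shares the sparsity of MMA. Their Remark 5 gives a reason for caution: an average of nested nonlinear fits can lie outside the largest model, and can be better for that reason.

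This article examines the conjecture in a setting that seems favorable to it. The candidates are nested, and the smallest already contains the best approximation available in the largest. The $K$ additional parameters are therefore redundant. We impose a homoscedasticity condition and take the limit in the sample size first. For linear candidates that add one parameter at a time, MMA then retains $\frac12\log K+O(1)$ models on average. For nonlinear candidates, the count depends on a number $\kappa$ that measures how strongly the model bends toward the true regression function.

We make three contributions. First, for a well-conditioned Hessian, we show that the worst-case expected number of positive NIC weights has exact order

$$
\psi(K,\kappa)=
\begin{cases}
\log\left(2+\min\{K,\kappa^{-2}\}\right), & \kappa<0,\\[2pt]
\log(2+K)+(\kappa^2K)^{1/3}, & \kappa\ge 0.
\end{cases}
\tag{1}
$$

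Logarithmic sparsity thus survives under correct specification, where $\kappa=0$, and can fail under any fixed positive curvature. Second, we prove a lower bound for all weight choices. In an explicit example with $\kappa>0$, using $m\le K/32$ models costs at least a constant multiple of $\kappa^2K/(nm^2)$ in prediction loss, with high probability. Third, we give examples showing cube-root growth for Cobb–Douglas models, positive weight on every candidate when parameters enter in large groups, and linear growth when the Hessian degenerates.

The closest earlier results concern linear models. Zhang and Liu (2019) studied the limiting Mallows weights of overfitted candidates. For nested linear fits, weight choice reduces to isotonic regression (Beran and Dümbgen 1998; Chen, Klusowski, and Tan 2023). The logarithmic count then follows from Sparre Andersen (1954), and we do not claim it as new. For nonlinear fits this reduction generally fails, because the increments between successive fits are not orthogonal. We borrow from Meyer and Woodroofe (2000) the idea of counting constant pieces by Gaussian integration by parts, and our Lemma 2 is a variant of the isotonic risk bounds of Zhang (2002). The main new tool is a trace identity for the NIC weights (Lemma 4), in which the terms that depend on the ordering of the nonorthogonal increments cancel.

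Section 2 describes the framework. Section 3 states the results, Section 4 gives the examples, and Section 5 concludes. The proofs are in the Appendix.

## 2. Nonlinear Model Averaging With Redundant Parameters

### 2.1. The Setup

The data $(X_t,y_t)$, $t=1,\dots,n$, are iid copies of $(X,y)$, where

$$
y=\mu(X)+\varepsilon,\qquad E[\varepsilon|X]=0,\qquad \operatorname{var}[\varepsilon|X]=\sigma^2\in(0,\infty),\qquad E\mu^2(X)<\infty .
$$

The largest model is $f(X,\theta)$, with $\theta$ in a compact convex set $\Theta\subset\mathbb R^{p+K}$, $p\ge0$, $K\ge1$. Fix integers $0=k_0<k_1<\dots<k_S=K$. Candidate $s\in\{0,\dots,S\}$ estimates the first $p+k_s$ coordinates by least squares and sets the others to zero. Denote its estimator by $\widehat\theta_s$.

**Assumption 1.** The function $f$ is measurable in $X$ and twice continuously differentiable in $\theta$. It and its first two derivatives are bounded on $\Theta$ by a square-integrable function of $X$.

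**Assumption 2.** The function $E[\mu(X)-f(X,\theta)]^2$ has a unique minimizer $\theta^0$ on $\Theta$. This point is interior, and its last $K$ coordinates are zero.

Let $\beta$ and $\gamma$ be the gradient and Hessian of $f(X,\cdot)$ at $\theta^0$, and put

$$
e=y-f(X,\theta^0),\qquad \tau^2=Ee^2,\qquad \mathfrak B=E[\beta\beta^T],\qquad \Phi=\mathfrak B-E[e\gamma].
$$

**Assumption 3.** The matrices $\mathfrak B$ and $\Phi$ are positive definite, and $E[e^2\beta\beta^T]=\tau^2\mathfrak B$.

Assumption 2 allows misspecification, but gives all candidates the same pseudo-true function. Every weight vector is then optimal at the population level, so the weight convergence theorem of FLYZ places no restriction on the weights. The last part of Assumption 3 is the homoscedasticity condition. It holds automatically under correct specification, and it separates the effect of curvature from that of a miscalibrated penalty.

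Define the *residual curvature*

$$
\kappa=\max_{v\ne0}\frac{v^TE[e\gamma]v}{v^T\mathfrak Bv}=1-\lambda_{\min}(\mathfrak B^{-1}\Phi)<1. \tag{2}
$$

This is the largest eigenvalue of a population version of the effective residual curvature matrix of Bates and Watts (1988). It vanishes if the model is linear or correctly specified.

### 2.2. Weight-Choosing Criterion

For $W=(w_0,\dots,w_S)$ in the unit simplex $\mathscr H$, let $\widehat\mu(X,W)=\sum_sw_sf(X,\widehat\theta_s)$. The criterion of FLYZ is

$$
\mathrm{NIC}(W)=\frac1n\sum_{t=1}^n[y_t-\widehat\mu(X_t,W)]^2+2\widehat\sigma_n^2\sum_{s=0}^Sw_s\pi_{s,n},\qquad
\pi_{s,n}=\frac1n\sum_{t=1}^n\widehat\beta_{s,t}^T\Lambda_{s,n}^+\widehat\beta_{s,t}. \tag{3}
$$

Here $\widehat\beta_{s,t}$ is the gradient of candidate $s$ at $(X_t,\widehat\theta_s)$, and $\Lambda_{s,n}$ is half the Hessian of its residual sum of squares at $\widehat\theta_s$. The estimate $\widehat\sigma_n^2$ is the mean squared residual of the largest candidate. Let $\widetilde W_n$ minimize (3) over $\mathscr H$.

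Sparsity is measured by $N(W)=\#\{s:w_s>0\}$. Accuracy is measured by the out-of-sample loss and the scaled regret,

$$
\mathcal L_n(W)=\int[\mu(x)-\widehat\mu(x,W)]^2dP_X(x),\qquad
D_n(W)=\frac n{\tau^2}\Big[\mathcal L_n(W)-\min_{W'\in\mathscr H}\mathcal L_n(W')\Big].
$$

## 3. Properties of the NIC Weights

We first identify the limit of the weights. We then bound the size of their support from above and below.

Write $\Phi^{-1}=UU^T$, with $U$ upper triangular with positive diagonal. Let $G$ be the lower right $K\times K$ block of $U^T\mathfrak BU$, and define

$$
\xi\sim\mathcal N(0,G),\qquad M_{ij}=G_{ij}\xi_i\xi_j,\qquad \eta_j=\xi_j^2-G_{jj}.
$$

We identify $W$ with its cumulative weights $u_j=\sum_{s:k_s\ge j}w_s$, $j=1,\dots,K$. These range over the set $\mathcal U$ of nonincreasing vectors in $[0,1]^K$ that are constant on each $(k_{s-1},k_s]$. Put

$$
L(u)=\sum_{i,j}M_{ij}\big(u_iu_j-u_{\max(i,j)}\big)+\sum_ju_j\xi_j^2,\qquad Q(u)=L(u)-2\langle\eta,u\rangle. \tag{4}
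$$

The matrix $M$ is positive definite when no $\xi_j$ vanishes. Hence $Q$ almost surely has a unique minimizer $\widetilde u$ on $\mathcal U$. Let $\widetilde W$ be the corresponding weight vector, and set $N=N(\widetilde W)$ and $D=L(\widetilde u)-\min_{\mathcal U}L$.

**Theorem 1.** Under Assumptions 1–3, with the candidates fixed and $n\to\infty$,

$$
\big(\widetilde W_n,\ N(\widetilde W_n),\ D_n(\widetilde W_n)\big)\to_d(\widetilde W,N,D).
$$

In particular, $EN(\widetilde W_n)\to EN$.

When the curvature is the same in all directions, the limit can be computed exactly.

**Proposition 1.** If Assumptions 1–3 hold, $k_s=s$, and $\Phi=(1-\kappa)\mathfrak B$, then

$$
EN=1+\sum_{k=1}^K\frac1k\,P\left(\left|\frac{2k}{\chi_k^2}-1\right|<\frac1{1-\kappa}\right). \tag{5}
$$

**Remark 1.** At $\kappa=0$, the probability in (5) is $P(\chi_k^2>k)=\frac12+O(k^{-1/2})$. Thus $EN=\frac12\log K+O(1)$ both for linear candidates and for correctly specified nonlinear candidates. In the latter case the conjecture of FLYZ holds exactly.

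For general curvature we use one more condition.

**Assumption 4.** The eigenvalues of $\mathfrak B^{-1}\Phi$ lie in $[1/A,A]$, where $A\ge1$.

**Theorem 2.** Under Assumptions 1–4,

$$
EN\le C\psi(K,\kappa)\qquad\text{and}\qquad ED\le C\psi(K,\kappa),
$$

where $C$ depends only on $A$.

The lower bounds use the following family. Let $x_0,\dots,x_K$ be independent uniform random signs, and let $\varepsilon$ be an independent $\mathcal N(0,\sigma^2)$ variable. For numbers $b_j<1$, take $p=0$, $\Theta=[-1,1]^K$, and

$$
\mu(X)=x_0,\qquad f(X,\theta)=\sum_{j=1}^K\theta_jx_j+\frac{x_0}2\sum_{j=1}^Kb_j\theta_j^2. \tag{6}
$$

Then

$$
E(\mu-f)^2=1+\sum_j(1-b_j)\theta_j^2+\frac14\Big(\sum_jb_j\theta_j^2\Big)^2,
$$

so $\theta^0=0$. The residual $e=x_0+\varepsilon$ is independent of $\beta=(x_1,\dots,x_K)^T$. Assumptions 1–3 therefore hold, with $\mathfrak B=I$, $\Phi=\operatorname{diag}(1-b_j)$, and $\kappa=\max_jb_j$. So do Assumptions 1–5 of FLYZ.

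**Theorem 3.** Let $K\ge1$ and $1-\kappa\in[1/A,A]$. There is a model of the form (6), with $k_s=s$ and curvature $\kappa$, that satisfies Assumptions 1–4 and has

$$
EN\ge c\,\psi(K,\kappa),
$$

where $c>0$ depends only on $A$.

Theorems 2 and 3 establish (1) as the worst-case order. One might hope to remove the cube-root term by thresholding the weights or changing the penalty. The next result shows what any such change must cost.

**Theorem 4.** In (6), let $K\ge32$, $0<\kappa<1$, $k_s=s$, and $b_j=\kappa(K+1-j)/K$. Then

$$
\liminf_{n\to\infty}P\left(D_n(W)\ge\frac{2^{-17}\kappa^2K}{N(W)^2}\ \text{ for all }W\in\mathscr H\text{ with }N(W)\le\frac K{32}\right)\ge1-e^{-K/40}.
$$

**Remark 2.** The bound holds simultaneously for all such $W$, so it covers weights chosen with knowledge of $\mu$. For fixed $\kappa$, the limiting regret of the NIC has expectation $O(K^{1/3})$ by Theorem 2. On the event in Theorem 4, a regret of this order requires at least a constant multiple of $K^{1/3}$ positive weights. In this example, the NIC is thus as sparse as its accuracy permits, up to a constant.

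**Remark 3.** The mechanism is visible in (6). Estimation noise in $\theta_j$ adds $b_j\theta_j^2x_0/2$ to the fit, which points toward $\mu$ when $b_j>0$. After averaging, this benefit is linear in $u_j$, whereas the variance cost is quadratic. The best cumulative weight is $b_j/2$. When the $b_j$ strictly decrease, attaining these values takes every candidate, although every parameter is redundant.

## 4. Examples

The first example uses the functional form in the simulations of FLYZ.

**Proposition 2 (Cobb–Douglas candidates).** Let $K=2S$, $p=1$, $k_s=2s$, and $f(X,\theta)=\theta_0\prod_{j=1}^Kx_j^{\theta_j}$. Let the variables $\log x_j$ be independent uniform random signs, independent of a normal error, and let

$$
\mu(X)=1+\sum_{s=1}^Sb_s\log x_{2s-1}\log x_{2s},\qquad b_s>0,\qquad \frac{b_s^2}{1+b_s^2}=\frac{S+1-s}{5S}.
$$

If $\Theta$ is a sufficiently small box centered at $(1,0,\dots,0)$, then Assumptions 1–4 hold with $A=2$. Moreover, $cK^{1/3}\le EN\le CK^{1/3}$ for absolute constants $c,C>0$.

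The next two examples show that the bound on $EN$ in Theorem 2 fails if $K$ is replaced by the number of candidates, and that its constant cannot be independent of $A$.

**Proposition 3 (Dense weights).** Consider the family (6).

1. Fix $S$ and $\kappa\in(0,1)$. Let $k_s=sd$, and let $b_j=\kappa(S+1-s)/S$ for $j\in(k_{s-1},k_s]$. As $d\to\infty$,
$$
\widetilde W\to_p\Big(1-\frac\kappa2,\frac\kappa{2S},\dots,\frac\kappa{2S}\Big),\qquad P(N=S+1)\to1 .
$$
2. Fix $K$. Let $k_s=s$ and $b_j=1-t^{\,j-K-1}$. As $t\to\infty$,
$$
N\to_d2+\operatorname{Binomial}(K-1,q),\qquad q=P(\chi_1^2<2)\approx0.843 .
$$

## 5. Concluding Remarks

For nested candidates with redundant parameters, under Assumptions 1–4, the NIC is guaranteed to keep the logarithmic sparsity of MMA when the residual curvature is nonpositive. With fixed positive curvature, the sharp guarantee has order $K^{1/3}$, and in general no other weights can improve on it while keeping the same order of regret.

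The bounds are uniform in $K$, but they describe the limit $n\to\infty$ for each $K$. We have not determined how fast $K$ may grow with $n$. Underfitted candidates, nonnested candidates, and heteroscedasticity are also outside our analysis.

## Appendix: Proofs

Write $\lambda=1/(1-\kappa)$, $\kappa_+=\max(\kappa,0)$, $\kappa_-=\max(-\kappa,0)$, and $\psi=\psi(K,\kappa)$. Products and squares of vectors are taken coordinatewise. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $A$.

### A.1. Proof of Theorem 1

*Convergence of the criteria.* By Assumptions 1 and 2, the uniform law of large numbers applies to the squared residual and its first two derivatives, and each $\widehat\theta_s$ is consistent for $\theta^0$. The first-order condition at $\theta^0$ gives $E[e\beta]=0$. By Assumption 3,

$$
\bar\xi_n:=\frac{U^T}{\tau\sqrt n}\sum_te_t\beta_t\to_d\bar\xi\sim\mathcal N(0,U^T\mathfrak BU).
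$$

Take $\xi$ to be the last $K$ coordinates of $\bar\xi$.

Let $P_s$ project onto the first $p+k_s$ coordinates. Since $U$ is upper triangular, $UP_sU^T$ is the inverse of the corresponding leading block of $\Phi$, padded with zeros. Expanding the normal equations gives

$$
\sqrt n(\widehat\theta_s-\theta^0)/\tau=UP_s\bar\xi_n+o_p(1).
$$

Let $\widehat f_s=f(\cdot,\widehat\theta_s)$, let $\mathrm{RSS}_s$ be its residual sum of squares, and let $\|\cdot\|_P$ be the $L^2(P_X)$ norm. Taylor expansion yields, jointly,

$$
\frac{\mathrm{RSS}_s-\mathrm{RSS}_0}{\tau^2}\to_d-\sum_{j\le k_s}\xi_j^2,\qquad
\frac n{\tau^2}\Big(\|\mu-\widehat f_s\|_P^2-\|\mu-\widehat f_0\|_P^2\Big)\to_d\sum_{j\le k_s}\xi_j^2,
$$

$$
\frac n{\tau^2}\|\widehat f_s-\widehat f_r\|^2\to_d\sum_{i,j\in(k_r,k_s]}M_{ij}\qquad(r<s).
$$

The last limit holds for both the empirical norm and $\|\cdot\|_P$. Also, $\widehat\sigma_n^2\to_p\tau^2$ and $n(\pi_{s,n}-\pi_{0,n})\to_p\sum_{j\le k_s}G_{jj}$.

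In either norm we have the variance decomposition

$$
\Big\|g-\sum_sw_s\widehat f_s\Big\|^2=\sum_sw_s\|g-\widehat f_s\|^2-\sum_{r<s}w_rw_s\|\widehat f_s-\widehat f_r\|^2 .
$$

Moreover, $\sum_{r<s}w_rw_s1\{i,j\in(k_r,k_s]\}=u_{\max(i,j)}-u_iu_j$. Hence, up to terms free of $W$, the quadratic functions $n\,\mathrm{NIC}/\tau^2$ and $n\mathcal L_n/\tau^2$ have coefficients converging jointly in distribution to those of $Q$ and $L$.

*Strict complementarity.* Fix candidate indices $s_0<\dots<s_m$ with $m\ge1$. Define

$$
I_0=[1,k_{s_0}],\qquad I_a=(k_{s_{a-1}},k_{s_a}]\quad(1\le a\le m),\qquad I_{m+1}=(k_{s_m},K],
$$

where the two outer intervals may be empty. Real weights on these candidates that sum to one correspond to $u=v_a$ on $I_a$, with $v_0=1$, $v_{m+1}=0$, and $w_{s_a}=v_a-v_{a+1}$. Put

$$
H_{ab}=\sum_{i\in I_a,\,j\in I_b}M_{ij},\qquad q_a=\sum_{j\in I_a}\xi_j^2,\qquad g_a=\sum_{j\in I_a}G_{jj}.
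$$

The stationarity equations for $Q$ on this affine space are

$$
\sum_{b=0}^{m+1}H_{ab}\,[2v_b-1-\operatorname{sgn}(a-b)]=q_a-2g_a,\qquad a=1,\dots,m. \tag{7}
$$

When no $\xi_j$ vanishes, $H=(H_{ab})_{a,b=1}^m$ is positive definite. The solution of (7) is then unique and is a rational function of $\xi$.

Fix $1\le a\le m$, multiply the coordinates of $\xi$ in $I_a$ by $t$, and let $t\downarrow0$. With $H$ evaluated at $t=1$, (7) gives

$$
v_a=-t^{-2}g_a(H^{-1})_{aa}+O(t^{-1}),\qquad v_b=O(t^{-1})\quad(b\ne a).
$$

Thus none of the rational functions $v_a-v_{a+1}$, $0\le a\le m$, is identically zero. Almost surely, they are all nonzero for every choice of indices.

Apply this to the indices at which $\partial Q/\partial w_s$, evaluated at $\widetilde W$, is smallest. These indices include the support of $\widetilde W$. If there are at least two, then $\widetilde W$ solves the corresponding system (7), so all of them have positive weight. Hence, almost surely, the partial derivative is strictly larger off the support than on it.

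*Conclusion.* By strict convexity, a small perturbation of the coefficients moves the minimizer only slightly. Positive weights stay positive, and the strict derivative inequalities keep the other weights at zero. The weights, their support, and the regret are therefore almost surely continuous functions of the limiting coefficients. The continuous mapping theorem applies, and $N\le S+1$ gives convergence of the means. ∎

### A.2. Proof of Theorem 2

The matrix $U^T\mathfrak BU$ has the eigenvalues of $\Phi^{-1}\mathfrak B$, so

$$
A^{-1}I\preceq G\preceq\lambda I\preceq AI. \tag{8}
$$

Let $u^*$ minimize $R(u)=EL(u)=EQ(u)$ over $\mathcal U$. Define $\omega(\delta)=\|\delta\|_2^2+\kappa_-\|\delta\|_1$.

**Lemma 1.** We have $u_1^*\le\kappa_+/2$. Moreover, for all $u\in\mathcal U$,

$$
\langle\nabla R(u^*),u-u^*\rangle\ge A^{-2}\kappa_-\|u-u^*\|_1 .
$$

*Proof.* Suppose $u_1^*>0$. Let $I$ be the initial interval on which $u_j^*=u_1^*$, and let $G_I$ be the corresponding block of $G$. Lowering $u^*$ slightly on $I$ is feasible. Since $\|G_I\|_F^2\le\lambda\operatorname{tr}G_I$,

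$$
0\ge\sum_{i\in I}\partial_iR(u^*)=2\sum_{i\in I}\sum_jG_{ij}^2u_j^*-\|G_I\|_F^2+\operatorname{tr}G_I\ge(2u_1^*-\kappa)\|G_I\|_F^2 .
$$

This proves the first claim.

For $\kappa\ge0$, the second claim is the first-order condition for $u^*$. For $\kappa<0$ we have $u^*=0$, and every initial interval $I$ satisfies

$$
\langle\nabla R(0),1_I\rangle=\operatorname{tr}G_I-\|G_I\|_F^2\ge(1-\lambda)\operatorname{tr}G_I=\kappa_-\lambda\operatorname{tr}G_I\ge A^{-2}\kappa_-|I|.
$$

Every $u\in\mathcal U$ is a nonnegative combination of such indicators. ∎

Call a random vector $\zeta\in\mathbb R^K$ *$B$-regular* if $\|\sum_{j\in I}\zeta_j\|_{L^4}\le B|I|^{1/2}$ for every interval $I$. Its coordinates need not be independent.

**Lemma 2.** Let $z\in[0,\kappa_+]^K$ be deterministic and nonincreasing, let $\zeta$ be $B$-regular, and let $a>0$. Then

$$
E\sup_u\big\{|\langle\zeta,u-z\rangle|-a\,\omega(u-z)\big\}\le C(a,B)\,\psi,
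$$

where the supremum is over nonincreasing $u\in[0,1]^K$.

*Proof.* In this proof, constants depend on $a$ and $B$. For $t\in(0,1)$, let $I_t$ be the symmetric difference of $\{j:u_j>t\}$ and $\{j:z_j>t\}$. It is an interval adjacent to the deterministic cut after position $\#\{j:z_j>t\}$. We have

$$
|u_j-z_j|=\int_0^11\{j\in I_t\}\,dt,\qquad (u_j-z_j)^2=2\int_0^1|t-z_j|\,1\{j\in I_t\}\,dt .
$$

The expression inside the supremum is therefore at most

$$
\int_0^1\Big\{\Big|\sum_{j\in I_t}\zeta_j\Big|-a\sum_{j\in I_t}\big(|t-z_j|+\kappa_-\big)\Big\}dt .
$$

Let $\ell\le K$ range over $1,2,4,\dots$. Let $Y_\ell(t)$ be the largest value of $|\sum_{j\in I}\zeta_j|$ over intervals adjacent to the cut with $|I|<2\ell$. Each such interval is a disjoint union of dyadic blocks, aligned at the cut, with at most one block of each length $2^i\le\ell$. There are at most $4\ell/2^i$ possible blocks of that length. Hence

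$$
\|Y_\ell(t)\|_{L^4}\le\sum_{2^i\le\ell}(4\ell/2^i)^{1/4}B\,2^{i/2}\le C\sqrt\ell .
$$

Let $d_\ell(t)$ be the $\lceil\ell/2\rceil$th smallest of the numbers $|t-z_j|$. If $|I|\ge\ell$, then $\sum_{j\in I}|t-z_j|\ge\ell d_\ell(t)/2$. Split according to $\ell\le|I_t|<2\ell$ and use $E(Y-x)_+\le\min\{EY,\ EY^4/x^3\}$. The expected supremum is then at most $C\sum_\ell J_\ell$, where

$$
J_\ell=\sqrt\ell\int_0^1\big[1+\sqrt\ell\,(d_\ell(t)+\kappa_-)\big]^{-3}dt .
$$

If $\kappa<0$, then $z=0$ and $d_\ell(t)=t$. Thus $J_\ell\le(1+\sqrt\ell\,|\kappa|)^{-2}$, and the sum over dyadic $\ell\le K$ is at most $C\psi$.

If $\kappa\ge0$, the set $\{t\in(0,1):d_\ell(t)\le x\}$ has measure at most $\min\{4Kx/\ell,\ \kappa+x\}$. The first bound follows from $\int\#\{j:|t-z_j|\le x\}\,dt\le2Kx$, and the second from $z_j\le\kappa$. Integrating these bounds against $3\ell(1+\sqrt\ell x)^{-4}dx$ gives

$$
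J_\ell\le\tfrac12+\min\{2K/\ell,\ \kappa\sqrt\ell\}.
$$

The first term sums to at most $C\log(2+K)$. For $\kappa>0$, the second decays geometrically on both sides of $\ell=(K/\kappa)^{2/3}$ and sums to at most $C(\kappa^2K)^{1/3}$. ∎

**Lemma 3.** There is a random variable $T\ge0$ with $ET\le C\psi$ such that, for $F\in\{L,Q\}$ and all $u\in\mathcal U$,

$$
F(u)-F(u^*)\ge\frac{\omega(u-u^*)}{2A^2}-T .
$$

*Proof.* Put $\delta=u-u^*$ and $\zeta^F=\nabla F(u^*)-\nabla R(u^*)$. Then

$$
F(u)-F(u^*)=\delta^TM\delta+\langle\nabla R(u^*),\delta\rangle+\langle\zeta^F,\delta\rangle .
$$

By (8),

$$
\delta^TM\delta\ge A^{-1}\sum_j\xi_j^2\delta_j^2\ge A^{-2}\|\delta\|_2^2+A^{-1}\langle\eta,\delta^2\rangle .
$$

Since $\delta^2=u^2-u^{*2}-2u^*\delta$, Lemma 1 gives

$$
F(u)-F(u^*)\ge A^{-2}\omega(\delta)+\langle\zeta^F-2A^{-1}u^*\eta,\ \delta\rangle+A^{-1}\langle\eta,\ u^2-u^{*2}\rangle. \tag{9}
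$$

We check that the random vectors in (9) are $C$-regular. For any deterministic matrix $V$, diagonalizing the Gaussian quadratic form and using (8) shows that

$$
\|\xi^TV\xi-E\xi^TV\xi\|_{L^4}\le C\|V\|_F\le C\|V\|_{\rm op}(\operatorname{rank}V)^{1/2}. \tag{10}
$$

This covers $\eta$ and $u^*\eta$. Next,

$$
\partial_iL(u^*)=\xi_i^2+\sum_jM_{ij}[2u_j^*-1-\operatorname{sgn}(i-j)].
$$

Sum over $i$ in an interval $I$. The sign terms with $j\in I$ cancel because $M$ is symmetric. For $j\notin I$, the sign does not depend on $i$. The sum therefore equals

$$
\xi^T\operatorname{diag}(1_I)\,\xi+\xi^T\operatorname{diag}(1_I)\,G\operatorname{diag}(h)\,\xi
$$

for a deterministic $h$ with $|h_j|\le2$. Both matrices have rank at most $|I|$ and operator norm at most $2A$. By (10), $\zeta^L$ is $C$-regular, and so is $\zeta^Q=\zeta^L-2\eta$.

Apply Lemma 2 to the two inner products in (9), with $z=u^*$ and $z=u^{*2}$, respectively, and $a=1/(10A^2)$. Both choices of $z$ are allowed by Lemma 1. Since $\omega(u^2-u^{*2})\le4\omega(\delta)$, the claim follows with $T$ equal to the sum of the resulting suprema over both choices of $F$. ∎

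From now on, let $\delta=\widetilde u-u^*$. Because $Q(\widetilde u)\le Q(u^*)$, Lemma 3 gives

$$
E\,\omega(\delta)\le C\psi. \tag{11}
$$

Together with Lemma 2, this implies

$$
E|\langle\zeta,\delta\rangle|\le C\psi\qquad\text{for every $C$-regular }\zeta. \tag{12}
$$

By (4), $L(\widetilde u)-L(u^*)\le2\langle\eta,\delta\rangle$. By Lemma 3, $L(u^*)-\min_{\mathcal U}L\le T$. Hence $ED\le C\psi$.

A bound on $\delta$ does not by itself limit the number of small positive weights. The next lemma supplies that step.

**Lemma 4.** For almost every $\xi$,

$$
2\sum_{j=1}^K\xi_j\frac{\partial\widetilde u_j}{\partial\xi_j}\ge\frac{N-1}A-A\|\delta\|_2^2 .
$$

*Proof.* By Section A.1, the support $s_0<\dots<s_m$, where $m=N-1$, is constant near almost every $\xi$. If $m=0$, the left side is zero and the claim holds. Otherwise, (7) holds throughout a neighborhood of $\xi$.

For $1\le r\le m$, let $\mathcal D_r=\sum_{j\in I_r}\xi_j\,\partial/\partial\xi_j$. Then

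$$
\mathcal D_rH_{ab}=(1\{a=r\}+1\{b=r\})H_{ab},\qquad \mathcal D_rq_a=2q_a1\{a=r\}.
$$

Apply $\mathcal D_r$ to (7), and use (7) again to simplify the sum multiplied by $1\{a=r\}$. This gives

$$
2\sum_{b=1}^mH_{ab}\,\mathcal D_rv_b=(q_a+2g_a)1\{a=r\}+H_{ar}(1-2v_r)+H_{ar}\operatorname{sgn}(a-r).
$$

Regard this as an identity between $m\times m$ matrices indexed by $(a,r)$. Multiply on the left by $H^{-1}$ and take the trace. The last matrix is antisymmetric and $H^{-1}$ is symmetric, so that term contributes zero. We obtain

$$
2\sum_j\xi_j\frac{\partial\widetilde u_j}{\partial\xi_j}=2\sum_{a=1}^m\mathcal D_av_a=\sum_{a=1}^m\big[(H^{-1})_{aa}(q_a+2g_a)+1-2v_a\big]. \tag{13}
$$

By (8), $(H^{-1})_{aa}\ge1/H_{aa}\ge(1-\kappa)/q_a$. Choose any $j\in I_a$. Lemma 1 gives $2v_a\le\kappa_++2|\delta_j|$. The $a$th summand of (13) is therefore at least

$$
2(1-\kappa_+)-2|\delta_j|\ge\frac2A-2|\delta_j|\ge\frac1A-A\delta_j^2 .
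$$

Summing over the disjoint intervals $I_a$ proves the lemma. ∎

It remains to integrate by parts. On the open set where no $\xi_j$ vanishes, $\widetilde u$ is locally Lipschitz in $\xi$, since it minimizes a strongly convex quadratic with smooth coefficients over a fixed compact convex set.

Let $\chi:\mathbb R\to[0,1]$ be smooth and compactly supported, with $\chi(0)=1$. Set $\chi_\epsilon(\xi)=\prod_j\chi(\epsilon\log|\xi_j|)$. This function has compact support in that open set, tends to one there as $\epsilon\downarrow0$, and satisfies $|\xi_j\partial_j\chi_\epsilon|\le\epsilon\|\chi'\|_\infty$.

The density $\varphi$ of $\xi$ satisfies $\partial_j(\xi_j\varphi)=-\zeta_j\varphi$, where $\zeta_j=\xi_j(G^{-1}\xi)_j-1$. Since $u^*$ is deterministic,

$$
E\Big[\chi_\epsilon\sum_j\xi_j\partial_j\widetilde u_j\Big]=E\Big[\chi_\epsilon\sum_j\xi_j\partial_j\delta_j\Big]=E[\chi_\epsilon\langle\zeta,\delta\rangle]+O(K\epsilon).
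$$

Multiply the inequality of Lemma 4 by $\chi_\epsilon$, take expectations, and let $\epsilon\downarrow0$. Dominated convergence gives

$$
EN-1\le A^2E\|\delta\|_2^2+2A\,E\langle\zeta,\delta\rangle .
$$

The vector $\zeta$ is centered, and it is $C$-regular by (10). Now (11) and (12) give $EN\le C\psi$. ∎

### A.3. Proof of Proposition 1

Suppose first that $G=\operatorname{diag}(\lambda_j)$, with $\lambda_j=1/(1-b_j)$, as in (6). Write $\xi_j=\lambda_j^{1/2}Z_j$, where the $Z_j$ are independent standard normal variables. Up to terms free of $u$,

$$
L(u)=\sum_j\lambda_j^2Z_j^2\Big(u_j-\frac{b_j}2\Big)^2,\qquad
Q(u)=\sum_j\lambda_j^2Z_j^2(u_j-V_j)^2,\qquad V_j=\frac12+\frac{1-2/Z_j^2}{2\lambda_j}. \tag{14}
$$

When $k_s=s$, the vector $\widetilde u$ is thus the weighted nonincreasing regression of $V$, truncated to $[0,1]$.

In Proposition 1, all $\lambda_j$ equal $\lambda$. The weighted mean of $V$ over an interval $I$ is $\frac12+(1-2/m_I)/(2\lambda)$, where $m_I$ is the ordinary mean of $Z_j^2$ over $I$. This is a strictly increasing function of $m_I$. By the max–min formula for isotonic regression, the blocks before truncation are the faces of the least concave majorant of the partial sums of $Z_j^2$. Now $N-1$ is the number of blocks with value in $(0,1)$, that is, with $|2/m_I-1|<\lambda$.

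We use the following classical result (Sparre Andersen 1954; see Abramson and Pitman 2011). For a $K$-step random walk with iid continuously distributed increments, the unordered face lengths of the concave majorant are distributed as the cycle lengths of a uniform permutation. Given these lengths, the face increments are independent sums of the corresponding numbers of steps, with the faces then arranged by slope. The expected number of cycles of length $k$ is $1/k$, which gives (5). ∎

### A.4. Proofs of Theorems 3 and 4

**Lemma 5.** Suppose that, for every $x>0$, each real interval of length $x$ contains at most $\rho Kx+2$ coordinates of $u^*$. If $N(W)\le m\le K/32$, then at least $3K/4$ coordinates satisfy $|u_j-u_j^*|\ge1/(32\rho m)$. Consequently, under Assumptions 1–4,

$$
EN\ge c\min\big\{K,\ \rho^{-1}(K/\psi)^{1/2}\big\}. \tag{15}
$$

*Proof.* The vector $u$ takes at most $m+1\le2m$ values. The number of coordinates of $u^*$ within $1/(32\rho m)$ of one of these values is at most $2m[K/(16m)+2]\le K/4$. This proves the first claim.

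By (11) and Markov's inequality, $\|\delta\|_2^2\le2C\psi$ with probability at least $1/2$. On that event, either $N>K/32$ or $(3K/4)(32\rho N)^{-2}\le2C\psi$. This gives (15). ∎

*Proof of Theorem 3.* First take $b_j=\kappa$ for all $j$. If $4k\kappa_-^2\le1$, the event in (5) contains

$$
\big\{1+1/(2\sqrt k)<\chi_k^2/k<2\big\}.
$$

The probability of this event is positive for each $k$ and has a positive limit, so it is bounded below. Summing over these $k\le K$ in (5) gives $EN\ge c\psi$ when $\kappa<0$, and $EN\ge c\log(2+K)$ when $\kappa\ge0$.

It remains to treat $\kappa>0$ with $(\kappa^2K)^{1/3}\ge\log(2+K)$. Take $b_j=\kappa(K+1-j)/K$. The eigenvalues of $\Phi$ lie in $[1-\kappa,1]$, so Assumption 4 holds. By (14), $u_j^*=b_j/2$, and Lemma 5 applies with $\rho=2/\kappa$. Since $\psi\le2(\kappa^2K)^{1/3}$, (15) gives $EN\ge c(\kappa^2K)^{1/3}\ge c\psi/2$. ∎

*Proof of Theorem 4.* Here $b/2\in\mathcal U$ and $\lambda_j\ge1$. By (14),

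$$
L(u)-\min_{\mathcal U}L\ge\sum_jZ_j^2(u_j-b_j/2)^2 .
$$

We have $P(Z_j^2\ge1/4)>0.617$. By Hoeffding's inequality, with probability at least $1-e^{-K/40}$, at least half of the indices satisfy $Z_j^2\ge1/4$.

On this event, take any $W$ with $N(W)\le m\le K/32$. By Lemma 5 with $\rho=2/\kappa$, at least $K/4$ indices satisfy both $Z_j^2\ge1/4$ and $|u_j-b_j/2|\ge\kappa/(64m)$. Therefore

$$
L(u)-\min_{\mathcal U}L\ge2^{-16}\kappa^2K/m^2 .
$$

The finitely many variables $\min\{D_n(W):N(W)\le m\}$ are continuous functions of the coefficients considered in Section A.1. They converge jointly in distribution to their counterparts for $L$. The portmanteau theorem, applied with the smaller constant $2^{-17}$, completes the proof. ∎

### A.5. Proofs of Propositions 2 and 3

*Proof of Proposition 2.* Put $z_j=\log x_j$ and $r=\mu-1$. At $\theta^0=(1,0,\dots,0)$, we have $\beta=(1,z_1,\dots,z_K)^T$, $E[r\beta]=0$, and $\mathfrak B=I$. The matrix $\Phi$ is block diagonal, with first entry $1$ followed by the blocks

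$$
\begin{pmatrix}1&-b_s\\-b_s&1\end{pmatrix},\qquad b_s\le b_1=\tfrac12 .
$$

Hence $\theta^0$ is the unique minimizer on a small box, $\kappa=1/2$, and $A=2$ is admissible. The variable $r^2-Er^2$ is a linear combination of products of four distinct signs. It is orthogonal to every entry of $\beta\beta^T$, so Assumption 3 holds.

The matrix $G$ is block diagonal, and its $s$th block $G_s$ has eigenvalues $1/(1\pm b_s)$. If $v_s$ is the value of $u$ on that block, then

$$
R(u)=\sum_s\big[\|G_s\|_F^2(v_s^2-v_s)+v_s\operatorname{tr}G_s\big].
$$

The unconstrained minimizer is $v_s=b_s^2/(1+b_s^2)=(S+1-s)/(5S)$, which is feasible. Lemma 5 applies with $\rho=5$. Since $\psi(K,1/2)$ has order $K^{1/3}$, (15) and Theorem 2 give the two bounds. ∎

*Proof of Proposition 3.* For part 1, let $m_s$ be the mean of $Z_j^2$ over the $s$th group. By (14), the unconstrained minimizer of $Q$ on that group is $\frac12+(1-2/m_s)/(2\lambda_j)$. As $d\to\infty$, it converges in probability to $b_j/2$. These limits are strictly decreasing in $s$ and lie in $(0,1)$. The constraints are thus inactive with probability tending to one, and taking differences gives the stated weights.

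For part 2, $\lambda_j=t^{K+1-j}$. Fix $Z$ with every $Z_j^2\notin\{0,2\}$. All $V_j$ tend to $1/2$, so for large $t$ there is no truncation, and both $w_0$ and $w_K$ are positive. The weighted mean of $V$ over $[i,l]$ is

$$
\frac12+\frac{1-2/Z_i^2+o(1)}{2\lambda_i}.
$$

The regression drops between $j$ and $j+1$ exactly when every mean over an interval $[i,j]$ exceeds every mean over an interval $[j+1,l]$. Subtract $1/2$ and multiply by $2\lambda_{j+1}$. The former means tend to $0$, and the latter tend to $1-2/Z_{j+1}^2$. Hence, for large $t$ and $1\le j<K$, we have $w_j>0$ exactly when $Z_{j+1}^2<2$. These $K-1$ events are independent and each has probability $q$. ∎
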